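# Exact Convergence Rates for the Fixpoint Operators of Fuzzy Answer Set Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reasoning in fuzzy answer set programming (FASP) relies on fixpoint operators whose number of applications can grow with the precision of the truth degrees. This paper determines the possible growth rates for propositional programs with atomic heads over the Łukasiewicz and Gödel connectives. Fix such a program with $n$ derived atoms, and let its input degrees have a common denominator at most $k$. The worst-case number of applications of the immediate consequence operator is $\Theta(1)$, $\Theta(\log k)$, or $\Theta(k^{1/d})$ for an integer $d\in[1..n]$. All these $n+2$ rates occur, and the rate is computable from the program. The classification holds for every monotone operator that is definable in linear real arithmetic and preserves denominators. In particular, it holds with $d\le 2n$ for the well-founded operator, when negation is applied only to atoms. For the immediate consequence operator, the rate is constant exactly when the least fixpoint depends continuously on the input. If each rule also carries its own input weight, a constant rate forces convergence within $n$ applications, and recognizing this case is coNP-complete.

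## 1 Introduction

Answer set programming (ASP) describes the solutions of a problem as the stable models of a set of rules (Gelfond and Lifschitz 1991). Fuzzy answer set programming (FASP) lets atoms take any truth degree in $[0,1]$ (Van Nieuwenborgh et al. 2007). In both languages, when rule heads are atoms, a candidate model can be checked by iterating the immediate consequence operator of its reduct. Bounds on all stable models come from iterating a well-founded operator. In ASP these iterations stop after linearly many rounds, because each round settles an atom. In FASP a round may raise a degree by a tiny amount, and the number of rounds is hard to read off the rules.

**Example 1.** A machine under load accumulates wear, wear accumulates into vibration, and strong vibration causes more wear:

$$\mathit{wear}\leftarrow \mathit{wear}\oplus \mathit{load}\qquad \mathit{vib}\leftarrow \mathit{vib}\oplus \mathit{wear}\qquad \mathit{wear}\leftarrow \mathit{vib}\otimes \mathit{vib}.$$

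Let the load be $1/k$. The first rule alone needs $k$ rounds, while the three rules together need $\Theta(\sqrt k)$. If the last rule is changed to $\mathit{wear}\leftarrow\mathit{vib}$, the dependency graph stays the same, but the number of rounds drops to $\Theta(\log k)$. ∎

Previous results concern the two ends of this range. Blondeel et al. (2014) gave a pseudo-polynomial upper bound, which the rule $p\leftarrow p\oplus c$ attains. Alviano and Peñaloza (2015, Lemma 1) showed that linearly many rounds suffice when no disjunction is recursive. They based on this fact a quantifier-free translation into satisfiability modulo theories (SMT). Their paper ends with a proposal: carry their approximation operators (Alviano and Peñaloza 2013) over to the full language, and find the programs on which linearly many applications are enough. Kettmann et al. (2025) also raise the question of how many steps such operators need.

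Related work gives sufficient conditions for termination (Damásio et al. 2007), and bounds that hold for all programs over a stable semiring (Abo Khamis et al. 2022; Frisk et al. 2026). These results do not determine the rate of an individual program with recursive $\oplus$. Individual systems are analyzed in program verification. For example, Zuleger (2020) computes the polynomial running times of vector addition systems, and Frohn et al. (2026) decide constant running time for single affine loops under restrictions on the eigenvalues. FASP operators, however, switch among many affine maps, and such switching can simulate counter machines if it is unrestricted.

We show that monotonicity is enough for a complete and effective classification (Section 3). Consider a monotone operator on $[0,1]^n$ that is definable in linear real arithmetic and preserves denominators. Its worst-case rate is one of

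$$1,\quad \log k,\quad k^{1/n},\quad k^{1/(n-1)},\quad\dots,\quad k^{1/2},\quad k,$$

up to constant factors that depend on the operator. Thus no program has rate $k^{2/3}$, $k/\log k$, $\log^2 k$, or $\log\log k$. The operator need not be continuous, which matters because recursive $\oplus$ can make the well-founded operator discontinuous.

We then describe the programs of constant rate (Section 4). A continuous operator of the above kind has constant rate exactly when its least fixpoint is continuous in the input. For the immediate consequence operator of programs with independently weighted rules, a constant rate means at most $n$ applications. Among those programs, this identifies the largest class for which a linear bound of the kind proved by Alviano and Peñaloza holds. Membership in the class is decided by one quantifier-free SMT query. Proofs are in Appendix A.

## 2 Background

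Vectors are ordered componentwise, and $\operatorname{supp}x$ is the set of indices at which $x$ is nonzero. We write $\mathbb Q_k=\{i/k\mid i\in[0..k]\}$.

### 2.1 Fuzzy Answer Set Programming

*Fuzzy expressions* are built from propositional atoms and rational constants in $[0,1]$. The connectives are negation ${\sim}a=1-a$, the Łukasiewicz connectives

$$a\otimes b=\max\{0,a+b-1\},\qquad a\oplus b=\min\{1,a+b\},$$

and the Gödel connectives $a\barwedge b=\min\{a,b\}$ and $a\veebar b=\max\{a,b\}$.

A *program* $\Pi$ is a finite set of rules $p\leftarrow\beta$, where $p$ is a propositional atom and $\beta$ is a fuzzy expression. Constraints do not affect the operators below and are omitted. The atoms are divided into $m$ *input atoms*, which occur in no head, and $n$ *derived atoms*. An *input* is a vector $e\in[0,1]^m$, and a *state* is a vector $x\in[0,1]^n$. A numeric constant whose precision is meant to vary is represented by an input atom.

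A program is *semipositive* if no derived atom occurs under negation. Its *immediate consequence operator* is

$$\mathcal T_e(x)(p)=\max\bigl(\{0\}\cup\{\beta(e,x)\mid p\leftarrow\beta\in\Pi\}\bigr).$$

This definition covers the reducts of arbitrary programs. Let $\Pi^\circ$ be obtained from $\Pi$ by replacing each occurrence of a derived atom $p$ under negation by a new input atom $p^\circ$. Then $\Pi^\circ$ is semipositive, and its operator $\mathcal T^\circ_{e,I}$ is that of the reduct of $\Pi$ with respect to the state $I$. When $\Pi$ is not semipositive, "its immediate consequence operator" means $\mathcal T^\circ$, with $I$ counted as part of the input. Let $\Gamma_e(I)$ be the least fixpoint of $\mathcal T^\circ_{e,I}$. The *stable models* of $\Pi$ for $e$ are the states $I$ with $\Gamma_e(I)=I$.

Suppose that negation is applied only to atoms, which can be arranged with auxiliary atoms (Alviano and Peñaloza 2015). The *well-founded operator*

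$$\mathcal W_e(L,U)=\bigl(\mathcal T^\circ_{e,U}(L),\ \Gamma_e(L)\bigr)$$

is iterated from $(\mathbf 0,\mathbf 1)$. Every stable model lies between the two components of each iterate. The operator is modeled on those of Van Gelder et al. (1991) and Alviano and Peñaloza (2013).

### 2.2 Linear Arithmetic

*Linear real arithmetic* (LRA) is the first-order theory of $(\mathbb R,+,<,0,1)$, with rational coefficients allowed. We use three known facts.

**(F1)** LRA has effective quantifier elimination, valid in every ordered $\mathbb Q$-vector space with a distinguished element $1>0$. Hence all these structures satisfy the same sentences, and embeddings between them preserve all formulas. Moreover, the domain of a definable function splits into finitely many *cells* on which the function is affine with rational coefficients. A cell is given by a conjunction of strict and non-strict rational linear inequalities.

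**(F2)** A subset of $\mathbb N^s$ definable in Presburger arithmetic is effectively a finite union of *linear sets* $b+M$. Here $b\in\mathbb N^s$, and $M$ is a finitely generated submonoid of $\mathbb N^s$ (Ginsburg and Spanier 1966).

**(F3)** Given a quantifier-free LRA formula $\varphi(\bar x,\bar y)$, it is decidable whether there is an infinite sequence of distinct real vectors $\bar a_0,\bar a_1,\dots$ with $\varphi(\bar a_i,\bar a_j)$ for all $i<j$ (Bergsträßer et al. 2024; see also Dang and Ibarra 2002).

## 3 Convergence Rates

Only three properties of $\mathcal T$ and $\mathcal W$ are needed. A *grid operator* of dimension $n$ is a family $F$ of maps $F_e:[0,1]^n\to[0,1]^n$, for $e\in[0,1]^m$, together with an integer $q\ge1$, such that:

1. the map $(e,x)\mapsto F_e(x)$ is definable in LRA;
2. each $F_e$ is monotone;
3. if $q$ divides $k$, $e\in\mathbb Q_k^m$ and $x\in\mathbb Q_k^n$, then $F_e(x)\in\mathbb Q_k^n$.

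The third condition is what we mean by preserving denominators.

**Proposition 1.** *The operator $\mathcal T$ of a semipositive program is a continuous grid operator of dimension $n$. If negation is applied only to atoms, then $\mathcal W$, written in the coordinates $(L,\mathbf 1-U)$, is a grid operator of dimension $2n$.*

Fix a grid operator $F$. Its least fixpoint $\mu_e$ is the least $x$ with $F_e(x)\le x$, so the map $e\mapsto\mu_e$ is definable. The *iterates* $x^0=\mathbf 0$ and $x^{t+1}=F_e(x^t)$ are nondecreasing and stay below $\mu_e$. Let $N(e)$ be the least $t$ with $x^t=\mu_e$, or $\infty$ if there is none. For $q\mid k$ and $e\in\mathbb Q_k^m$ we have $N(e)\le nk$. The *rate* of $F$ is the order of growth of

$$N_F(k)=\max\{N(e)\mid e\in\mathbb Q_h^m,\ 1\le h\le k\}.$$

We call $F$ *bounded* if $N_F$ is bounded. By (F1), a bound that holds for all rational inputs holds for all real inputs.

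**Example 2.** For $d\ge1$, let $\Pi_d$ have one input atom $e$ and the rules

$$p_1\leftarrow p_1\oplus e,\qquad p_i\leftarrow p_i\oplus p_{i-1}\ \ (i\in[2..d]),\qquad p_i\leftarrow p_d\otimes p_d\ \ (i\in[1..d]).$$

At first $p_i$ grows like $t^ie$. Once $p_d$ reaches 1, the last rules end the iteration. Let $\Pi_{\log}$ consist of the rule $p\leftarrow p\oplus p\oplus e$, which at least doubles $p$ in each round until it reaches 1. ∎

**Proposition 2.** *The operator $\mathcal T$ has rate $\Theta(k^{1/d})$ on $\Pi_d$ and $\Theta(\log k)$ on $\Pi_{\log}$. These rates also occur for $\mathcal W$ on programs whose bodies are $\otimes$-conjunctions of atoms and negated atoms.*

### 3.1 Chains and Degrees

The iterates may pass through the cells of $F$ in a complicated order. Monotonicity allows us to ignore that order. Call a state $y$ *pending* for $e$ if $y\le F_e(y)$ and $\mu_e\not\le y$. A pending state is not a fixpoint. A *chain* for $e$ is a finite or infinite sequence $y_0,y_1,\dots$ of pending states such that $F_e(y_j)\le y_{j+1}$. Its *length* is its number of states.

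**Lemma 1.** *For $\ell\ge1$, we have $N(e)\ge\ell$ if and only if there is a chain of length $\ell$ for $e$.*

Any subsequence of a chain is a chain. We can therefore divide the pending states into finitely many simple sets and study each set separately.

Let $S\subseteq\mathbb N^{1+m+2n}$ consist of the tuples

$$z=\bigl(k,\ ke,\ ky,\ k(F_e(y)-y)\bigr),$$

where $k$ is a positive multiple of $q$, $e\in\mathbb Q_k^m$, and $y\in\mathbb Q_k^n$ is pending for $e$. For any vector $z$ of this dimension, we call its four blocks $\operatorname{den}(z)$, $\operatorname{in}(z)$, $\operatorname{pos}(z)$ and $\operatorname{vel}(z)$. Eliminating quantifiers and multiplying all inequalities by $k$ shows that $S$ is Presburger definable. By (F2), we can write it as a finite union of linear sets, which we call *components*.

Fix a component $\Lambda=b+M$. Since $b\in S$, we have $\operatorname{vel}(b)\ne\mathbf 0$. Let $\operatorname{cone}(M)$ be the set of nonnegative real combinations of elements of $M$, and define

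$$K=\{(u,u')\in\operatorname{cone}(M)^2\mid \operatorname{den}(u)=\operatorname{den}(u'),\ \operatorname{in}(u)=\operatorname{in}(u'),\ \operatorname{pos}(u)\le\operatorname{pos}(u')\}.$$

This is a rational polyhedral cone, so we can compute a finite set $G$ of generators for it. After scaling them, we may assume $G\subseteq M\times M$. The *displacement* and the *speed* of $g=(u,u')\in G$ are the following vectors in $\mathbb N^n$:

$$\Delta(g)=\operatorname{pos}(u')-\operatorname{pos}(u),\qquad v(g)=\operatorname{vel}(u)+\operatorname{vel}(u').$$

Define sets of coordinates by

$$J_0=\emptyset,\qquad J_{r+1}=\bigcup\{\operatorname{supp}\Delta(g)\mid g\in G,\ \operatorname{supp}v(g)\subseteq J_r\}.\tag{1}$$

Intuitively, a coordinate of $J_1$ can travel far without forcing anything to move fast. A coordinate of $J_2$ can travel at the price of speeding up $J_1$, and so on. The layering is similar in spirit to multiphase ranking functions (Ben-Amram and Genaim 2017) and to the analysis of Zuleger (2020).

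The sets $J_r$ increase with $r$ and are constant from $r=n$ on. The *degree* of $\Lambda$ is the least $r$ with $\operatorname{supp}\operatorname{vel}(b)\subseteq J_r$, or $\infty$ if there is none. A finite degree thus belongs to $[1..n]$.

The degree gives an upper bound, for the following reason. A coordinate confined to a short interval is rarely fast. Discarding the rounds in which it is fast confines further coordinates to even shorter intervals. Eventually some speed that is a positive integer would have to be below 1.

**Lemma 2.** *Let $q\mid k$ and $e\in\mathbb Q_k^m$. The number of pending iterates whose tuple belongs to $\Lambda$ is $O(k^{1/d})$ if $\Lambda$ has finite degree $d$, and $O(1+\log k)$ otherwise. The constants depend only on $\Lambda$.*

For the matching lower bound, we combine the generators with weights that decrease by a factor of order $\tau$ from one layer to the next. The result is a chain lying on a straight line.

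**Lemma 3.** *Let $\Lambda$ have finite degree $d$. For every integer $\tau\ge1$, some input with common denominator $O(\tau^d)$ has a chain of length $\tau+1$.*

### 3.2 Constant and Logarithmic Rates

If all degrees are infinite, then $N_F(k)=O(\log k)$. Nothing lies strictly between the constant and the logarithmic rate, because a run of $\ell$ rounds can be reproduced with an input of $O(\ell)$ bits.

**Lemma 4.** *If $F$ is not bounded, then $N_F(k)=\Omega(\log k)$.*

To distinguish the two cases we use infinitesimal inputs. Let $V$ be $\mathbb R^{m+1}$ with the lexicographic order, and interpret the constant $1$ as $(1,0,\dots,0)$. By (F1), the formulas defining $F$, $\mu$ and the pending states can be read in $V$, where they keep all their first-order properties.

**Lemma 5.** *The following conditions are equivalent, and it is decidable whether they hold:*

*(a) $F$ is not bounded;*

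*(b) for some input $e$ over $V$, no iterate equals $\mu_e$;*

*(c) some input over $V$ has an infinite chain.*

Together, these lemmas give the main result.

**Theorem 1.** *Let $F$ be a grid operator of dimension $n$. Then $N_F(k)$ is $\Theta(1)$, $\Theta(\log k)$, or $\Theta(k^{1/d})$ for an integer $d\in[1..n]$. The case, and the value of $d$, are computable from $q$ and a formula defining $F$. Each of these $n+2$ rates is attained by the operator $\mathcal T$ of a negation-free program with $n$ derived atoms.*

## 4 Bounded Programs

A bounded recursion can be replaced by a fixed number of copies of its rules, whatever the precision of the input. This section characterizes boundedness by the fixpoint alone, and then asks how large the bound can be.

### 4.1 Continuity

For positive inductive definitions, boundedness is equivalent to first-order definability of the fixpoint (Barwise and Moschovakis 1978). The same holds for Datalog on finite structures (Ajtai and Gurevich 1994). In the fuzzy setting, $\mu$ is always definable in LRA, and the deciding property is continuity. For instance, the least fixpoint of $p\leftarrow p\oplus e$ jumps from 0 to 1 as soon as $e$ is positive.

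Continuity of $\mu$ forces each round to cover a fixed fraction of the remaining distance. On the other hand, a continuous grid operator has integer slopes, so its iterates cannot approach their limit geometrically forever. Both observations remain valid at infinitesimal scales, so Lemma 5 applies.

**Theorem 2.** *Let $F$ be a grid operator that is continuous in $(e,x)$. Then $F$ is bounded if and only if $e\mapsto\mu_e$ is continuous. For the operator $\mathcal T$ of a semipositive program, this holds if and only if every coordinate of $\mu_e$ is given by a fuzzy expression over the input atoms.*

The theorem applies to $\mathcal W$ whenever $\mathcal T^\circ$ is bounded, since $\Gamma$ is then continuous. The hypotheses cannot be dropped. The operator that returns 1 if $e>0$ and 0 otherwise is bounded, but has a discontinuous fixpoint. The map $x\mapsto(x+1)/2$, which does not preserve denominators, never reaches its constant fixpoint.

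### 4.2 Weighted Rules

The bound of a bounded program can be exponential in the size of the program.

**Example 3.** Take the rules $a_1\leftarrow e\oplus e$, $a_{i+1}\leftarrow a_i\oplus a_i$ for $i\in[1..h-1]$, and $p\leftarrow(p\oplus e)\barwedge a_h$. The least fixpoint assigns $\min\{1,2^ie\}$ to $a_i$ and $\min\{1,2^he\}$ to $p$. It is continuous, so $\mathcal T$ is bounded. Still, $p$ gains at most $e$ per round, and $e=2^{-h}$ requires at least $2^h$ rounds. ∎

This cannot happen if the strength of each rule is part of the input. Attaching a weight to each rule is customary in quantitative logic programming (van Emden 1986). Call a semipositive program *weighted* if each of its rules $r$ has the form

$$p\leftarrow w_r\otimes\beta,$$

where $w_r$ is an input atom that occurs nowhere else.

Suppose we lower the weights of all rules for $p$ at the same pace. If $p$ helps to raise its own degree, that degree must at some point fall abruptly. Continuity therefore implies that every atom attains its final degree without using itself, and an induction on the number of atoms gives a linear bound.

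**Theorem 3.** *For a weighted semipositive program with $n$ derived atoms, the following are equivalent:*

*(i) $\mathcal T$ is bounded;*

*(ii) the least fixpoint of $\mathcal T$ is continuous in the input;*

*(iii) for every input, $\mathcal T$ reaches its least fixpoint within $n$ applications.*

*Deciding whether these conditions hold is coNP-complete.*

**Example 4.** The following program takes an amount $a$ away from $p$ and then gives it back:

$$s\leftarrow w_1\otimes p\otimes{\sim}a\qquad p\leftarrow w_2\otimes(s\oplus a)\qquad p\leftarrow w_3\otimes c.$$

Here $a$, $c$ and the weights are input atoms. Since $\oplus$ is recursive, Lemma 1 of Alviano and Peñaloza (2015) does not apply. However, $(x\otimes{\sim}a)\oplus a=\max\{x,a\}$, so the least fixpoint has $p=\max\{w_2\otimes a,\ w_3\otimes c\}$ and $s=w_1\otimes p\otimes{\sim}a$. By Theorem 3, two applications always suffice. ∎

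### 4.3 Translation into SMT

If $\mathcal T^\circ$ is bounded by $N\ge1$, then the stable models of $\Pi$ are exactly the values of $I$ in the solutions of

$$x^0=\mathbf 0,\qquad x^{t+1}=\mathcal T^\circ_{e,I}(x^t)\quad(t<N),\qquad I=x^N.\tag{2}$$

With one auxiliary variable for each connective in each round, (2) is a quantifier-free theory of size $O(N\cdot|\Pi|)$. It does not depend on the precision of the input.

By Theorem 2, an unfolding of fixed depth computes $\Gamma$ exactly when $\Gamma$ is continuous. Suppose this remains so after a fresh weight is attached to every rule of $\Pi^\circ$. Then Theorem 3, with all weights set to 1, allows us to take $N=n$. To test this condition, it is enough to check that $x^n\ne x^{n+1}$ is unsatisfiable for the weighted program.

## 5 Conclusions

For a fixed propositional program with atomic heads over the Łukasiewicz and Gödel connectives, the length of the fixpoint iteration depends on the input precision in only a few possible ways. The rate is constant, logarithmic, or an integer root of the denominator. It can be computed for both the immediate consequence operator and the well-founded operator. For the former, a constant rate is equivalent to continuity of the fixpoint, and for weighted programs also to convergence within $n$ rounds.

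The constants in Theorem 1 depend on the program, and Example 3 shows that they can be exponential in its size. The procedure that computes the rate uses quantifier elimination, and we have not determined the complexity of this problem outside the case of Theorem 3. Whether Theorem 3 has a counterpart for the well-founded operator is left open. Programs with variables and the product t-norm are not covered.

## Appendix A Proofs

**Proof of Proposition 1.** Let $q$ be a common denominator of the constants of the program. All connectives are continuous, are definable, and preserve $\mathbb Q_k$. All of them except negation are monotone. This proves the claim for $\mathcal T$.

The map $\Gamma$ is definable, being the least fixpoint of a grid operator. For $q\mid k$ it preserves $\mathbb Q_k$, because on such arguments it is obtained by a finite iteration inside $\mathbb Q_k^n$. If negation is applied only to atoms, then $\mathcal T^\circ_{e,U}(L)$ is monotone in $L$ and antitone in $U$. Hence $\Gamma_e$ is antitone, and $\mathcal W_e$ is monotone in $(L,\mathbf 1-U)$. □

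**Proof of Proposition 2.** For $\Pi_d$, induction on $t$ gives $x^t(p_i)\ge\min\{1,\binom ti e\}$, with equality as long as $t^de\le1/2$. For $e=1/k$, the degree of $p_1$ therefore increases during $\Omega(k^{1/d})$ rounds. For every $e\ge1/k$, the atom $p_d$ reaches 1 within $O(k^{1/d})$ rounds, and all atoms equal 1 one round later. For $e=0$ no round is needed. For $\Pi_{\log}$ we have $x^t(p)=\min\{1,(2^t-1)e\}$, which gives the logarithmic rate.

For $\mathcal W$, replace each rule $p\leftarrow a_1\oplus\dots\oplus a_s$ of these programs by

$$p\leftarrow{\sim}p'\qquad\text{and}\qquad p'\leftarrow{\sim}a_1\otimes\dots\otimes{\sim}a_s,$$

where $p'$ is fresh. In each case $p$ is among the $a_i$. By induction, the iterates $(L^t,U^t)$ thus satisfy $U^t(p)=1$ and $L^t(p')=0$. Moreover, $1-U^{t+1}(p')$ is the value of $a_1\oplus\dots\oplus a_s$ in $L^t$. On the original atoms we get $\mathcal T_e(L^t)\le L^{t+2}\le\mathcal T_e(L^{t+1})$, and hence $x^{\lfloor t/2\rfloor}\le L^t\le x^t$. Since $U^t$ becomes constant at most one round after $L^t$, the rate is unchanged. □

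**Proof of Lemma 1.** The iterates $x^t$ with $t<N(e)$ are pending and form a chain. Conversely, let $y_0,\dots,y_{\ell-1}$ be a chain. We have $x^0\le y_0$, and $x^j\le y_j$ implies $x^{j+1}\le F_e(y_j)\le y_{j+1}$. Thus $x^{\ell-1}\le y_{\ell-1}$. Since $\mu_e\not\le y_{\ell-1}$, it follows that $x^{\ell-1}\ne\mu_e$. □

**Proof of Lemma 2.** Let $C\ge1$ be an integer that bounds all entries of $2\sum_{g\in G}\Delta(g)$. For $t<N(e)$, let $z_t\in S$ be the tuple of $x^t$ with denominator $k$, and let $Y_0=\{t<N(e)\mid z_t\in\Lambda\}$. As the iterates are nondecreasing,

$$\operatorname{pos}(z_{t'})\ge\operatorname{pos}(z_t)+\operatorname{vel}(z_t)\qquad\text{for }t<t'.\tag{3}$$

Fix an integer $\tau\ge1$ and put $\sigma_r=k(C/\tau)^r$. Define

$$Y_{r+1}=\{t\in Y_r\mid \operatorname{vel}_i(z_t)\le\sigma_r/\tau\ \text{ for all } i\notin J_r\}.$$

We claim that, for every $r\ge0$,

$$\operatorname{pos}_i(z_{t'})-\operatorname{pos}_i(z_t)\le\sigma_r\qquad\text{for all }t<t'\text{ in }Y_r\text{ and all }i\notin J_r.\tag{4}$$

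For $r=0$ this holds because positions lie in $[0..k]$. Now let $t<t'$ be in $Y_{r+1}$, and let $i\notin J_{r+1}$. The pair $(z_t-b,\ z_{t'}-b)$ belongs to $K$, so it equals $\sum_{g\in G}c_g\,g$ for some reals $c_g\ge0$. Consider any $g$ with $\Delta_i(g)>0$. By (1), there is $l\notin J_r$ with $v_l(g)\ge1$. Therefore

$$c_g\ \le\ \sum_{g'\in G}c_{g'}v_l(g')\ \le\ \operatorname{vel}_l(z_t)+\operatorname{vel}_l(z_{t'})\ \le\ 2\sigma_r/\tau.$$

It follows that

$$\operatorname{pos}_i(z_{t'})-\operatorname{pos}_i(z_t)=\sum_{g\in G}c_g\Delta_i(g)\le C\sigma_r/\tau=\sigma_{r+1},$$

which proves (4).

Next, fix $i\notin J_r$. At most $\tau$ elements $t\in Y_r$ satisfy $\operatorname{vel}_i(z_t)>\sigma_r/\tau$. Indeed, if there were $\tau+1$ of them, then by (3) the first and the last would violate (4). Hence $|Y_r\setminus Y_{r+1}|\le n\tau$.

Finally, let $r$ be smaller than the degree of $\Lambda$, and suppose that $C^rk<\tau^{r+1}$. There is $l\notin J_r$ with $\operatorname{vel}_l(b)\ge1$. Every $t\in Y_0$ then satisfies $\operatorname{vel}_l(z_t)\ge1>\sigma_r/\tau$. So $Y_{r+1}$ is empty, and

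$$|Y_0|\le(r+1)\,n\,\tau.$$

If the degree is $d<\infty$, take $r=d-1$ and $\tau=\lfloor Ck^{1/d}\rfloor+1$. If it is infinite, take $r=\lceil\log_2k\rceil$ and $\tau=2C$. Both choices satisfy $C^rk<\tau^{r+1}$ and give the stated bounds. □

**Proof of Lemma 3.** For $g\in G$, let $\delta(g)$ be the least $r$ with $\operatorname{supp}v(g)\subseteq J_r$, or $\infty$ if there is none. Let $G'=\{g\in G\mid\delta(g)<d\}$. Choose an integer $D\ge1$ that bounds all entries of $\operatorname{vel}(b)+\sum_{g\in G}v(g)$, and put $B=D\tau$. For $g\in G'$ let

$$a_g=D\,B^{\,d-1-\delta(g)},\qquad\text{so that}\qquad \tau a_g=B^{\,d-\delta(g)}.$$

For $j\in[0..\tau]$ define

$$z_j=b+\sum_{g=(u,u')\in G'}a_g\bigl((\tau-j)\,u+j\,u'\bigr).$$

All coefficients are nonnegative integers and $G\subseteq M\times M$, so $z_j\in\Lambda\subseteq S$. By the definition of $K$, all $z_j$ have the same denominator $k$ and the same input $e$. Moreover, $k=O(B^d)=O(\tau^d)$. The states $y_j=\operatorname{pos}(z_j)/k$ are pending for $e$. They form a chain provided that, for $j<\tau$,

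$$\operatorname{vel}(z_j)\ \le\ \operatorname{pos}(z_{j+1})-\operatorname{pos}(z_j)\ =\ \sum_{g\in G'}a_g\Delta(g).\tag{5}$$

To check (5), observe that

$$\operatorname{vel}(z_j)\le\operatorname{vel}(b)+\sum_{g\in G'}B^{\,d-\delta(g)}\,v(g).\tag{6}$$

If $i\notin J_d$, then coordinate $i$ of the right side of (6) is zero. Otherwise $i\in J_r\setminus J_{r-1}$ for some $r\in[1..d]$. Every $g$ with $v_i(g)>0$ has $\delta(g)\ge r$, so (6) gives $\operatorname{vel}_i(z_j)\le DB^{d-r}$. By (1), some $g$ has $\delta(g)\le r-1$ and $\Delta_i(g)\ge1$. This $g$ belongs to $G'$ and contributes at least $a_g\ge DB^{d-r}$ to coordinate $i$ of the right side of (5). □

**Proof of Lemma 4.** Split the domain of $(e,x)\mapsto F_e(x)$ into cells as in (F1). Given $\ell\ge1$, choose an input $e^*$ with $N(e^*)\ge\ell$, and a coordinate $i$ in which its iterates satisfy $x^{\ell}_i>x^{\ell-1}_i$. Let $X$ be the set of inputs $e$ that satisfy this same inequality and for which, for each $t<\ell$, the pair $(e,x^t)$ lies in the same cell as it does for $e^*$. Every $e\in X$ has $N(e)\ge\ell$.

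On $X$, each iterate up to $x^\ell$ is a composition of at most $\ell$ affine maps from a fixed finite set. Thus $X$ is a nonempty convex subset of $[0,1]^m$, defined by linear inequalities with integer coefficients of absolute value $2^{O(\ell)}$. Its closure is the polytope obtained by making all inequalities non-strict. Since $m$ is fixed, Cramer's rule shows that each vertex has a common denominator $2^{O(\ell)}$.

Take a maximal affinely independent set of vertices, which has at most $m+1$ elements. Its barycenter lies in the relative interior of the closure of $X$, and hence in $X$. It has a common denominator $2^{O(\ell)}$. So there is a constant $c$ with $N_F(2^{c\ell})\ge\ell$ for all $\ell$. The claim follows because $N_F$ is nondecreasing. □

**Proof of Lemma 5.**

(a)⇒(b). By compactness, there are an ordered $\mathbb Q$-vector space with $1>0$ and an input $e$ over it such that $x^t\ne\mu_e$ for all $t\in\mathbb N$. By (F1), the same holds in the subspace $V_0$ spanned by $1,e_1,\dots,e_m$. This subspace has at most $m+1$ nonzero Archimedean classes, and $1$ lies in the largest one. By the embedding theorem of Hahn (1907), $V_0$ embeds into the lexicographically ordered $\mathbb R^{m+1}$ in such a way that the image of $1$ has a positive first entry. An order-preserving triangular change of coordinates sends this image to $(1,0,\dots,0)$. The resulting embedding into $V$ preserves all formulas by (F1).

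(b)⇒(c). The iterates form an infinite chain.

(c)⇒(a). For each $\ell$, the existence of an input with a chain of length $\ell$ is a first-order sentence. It holds in $V$, and therefore in $\mathbb Q$. By Lemma 1, $N$ is unbounded on rational inputs.

For decidability, note that the states of a chain are distinct and satisfy $F_e(y_i)\le y_j$ for all $i<j$. So (c) holds exactly when there is an infinite sequence of distinct pairs $(e_i,y_i)$ over $V$ such that, for all $i<j$,

$$e_i=e_j,\qquad y_i\text{ is pending for }e_i,\qquad F_{e_i}(y_i)\le y_j.$$

By (F1), this condition on two pairs can be written without quantifiers. Replace each element of $V$ by $m+1$ real variables, and write out the lexicographic comparisons. The result is a quantifier-free LRA formula, to which (F3) applies. □

**Proof of Theorem 1.** Let $d$ be the least degree of a component, with $d=\infty$ if there is no component. It is computable by (F1), (F2) and (1). An input in $\mathbb Q_h^m$ with $h\le k$ also lies in $\mathbb Q_{qh}^m$, and the tuple of each of its $N(e)$ pending iterates belongs to some component.

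If $d$ is finite, then $d\in[1..n]$. Summing the bounds of Lemma 2 over the components gives $N_F(k)=O(k^{1/d})$. Since $N_F$ is nondecreasing, Lemma 3 gives $N_F(k)=\Omega(k^{1/d})$.

If $d=\infty$, then Lemma 2 gives $N_F(k)=O(\log k)$. By Lemma 4, either $F$ is bounded or $N_F(k)=\Theta(\log k)$. Lemma 5 decides which case holds.

The rule $p\leftarrow e$ has constant rate. The other rates are given by Proposition 2, after adding rules $p'\leftarrow0$ with fresh heads until there are $n$ derived atoms. □

**Proof of Theorem 2.** If $F$ is bounded by $N$, then $\mu_e=F_e^N(\mathbf 0)$ is continuous in $e$. For $F=\mathcal T$, unfolding the rules $N$ times writes each coordinate of $\mu_e$ as a fuzzy expression. Fuzzy expressions are continuous. It therefore remains to show that $F$ is bounded whenever $\mu$ is continuous. We first establish two properties over the reals.

*Integer slopes.* The closures of the full-dimensional cells of $F$ cover $[0,1]^{m+n}$. By continuity, on each such closure

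$$F_e(x)=Ax+c(e),\tag{7}$$

where the matrix $A$ and the rational affine map $c$ depend only on the cell. Let $\mathbf u_l$ be the $l$-th unit vector. For a sufficiently large multiple $k$ of $q$, the cell contains points $(e,x)$ and $(e,x+\mathbf u_l/k)$ with coordinates in $\mathbb Q_k$. Column $l$ of $A$ equals $k\,(F_e(x+\mathbf u_l/k)-F_e(x))$. By conditions 2 and 3 on grid operators, its entries are nonnegative integers.

*Geometric progress.* On the compact definable set $Z=\{(e,x)\mid x\le F_e(x),\ x\le\mu_e\}$, consider the nonnegative continuous functions

$$\mathit{gap}(e,x)=\sum_i(\mu_e-x)_i,\qquad \mathit{step}(e,x)=\sum_i(F_e(x)-x)_i.$$

By (F1) and continuity, $Z$ is a finite union of polytopes on each of which both functions are affine. If $\mathit{step}(e,x)=0$, then $x$ is a fixpoint below $\mu_e$, so $\mathit{gap}(e,x)=0$. Hence there is a rational $\theta\in(0,1)$ such that $\mathit{step}\ge\theta\cdot\mathit{gap}$ at the finitely many vertices of these polytopes, and therefore on all of $Z$. For the iterates, this says that

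$$\mathit{gap}(e,x^{t+1})\le(1-\theta)\,\mathit{gap}(e,x^t).\tag{8}$$

By (F1), both properties also hold over $V$: at each point one of the finitely many equations (7) applies, and (8) is true.

*Contradiction.* Suppose that $F$ is not bounded. By Lemma 5, there is an input $e$ over $V$ such that $r^t=\mu_e-x^t$ is nonzero for all $t$. The elements $\gamma_t=\sum_ir^t_i$ of $V$ are positive and decreasing. The position of the first nonzero entry of $\gamma_t$ is therefore nondecreasing in $t$, and equals some fixed $j$ for all large $t$.

For such $t$ we have $0\le r^t_i\le\gamma_t$. So the entries of $r^t_i$ before position $j$ vanish, and its entry at position $j$ is nonnegative. Let $\rho^t\in\mathbb R^n$ collect these $j$-th entries. Then $\rho^t\ge\mathbf 0$ and $\rho^t\ne\mathbf 0$, while (8) implies $\rho^t\to\mathbf 0$.

If the equation (7) that applies in round $t$ has data $A$ and $c$, then

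$$r^{t+1}=Ar^t+\bigl(\mu_e-A\mu_e-c(e)\bigr).$$

Taking $j$-th entries gives $\rho^{t+1}=A\rho^t+\kappa$, where the pair $(A,\kappa)$ ranges over a finite set as $t$ varies. Since $\rho^t\to\mathbf 0$, we have $\kappa=\mathbf 0$ for all large $t$. From then on, every positive entry of $\rho^{t+1}$ is at least the least positive entry of $\rho^t$, because $A$ has nonnegative integer entries. As $\rho^t$ is never zero, it cannot tend to zero. This is a contradiction. □

**Proof of Theorem 3.** Clearly (iii) implies (i), and (i) implies (ii) by Theorem 2. Assume (ii). By (F1), it suffices to prove (iii) for inputs $e\in\mathbb Q_k^m$ with $q\mid k$.

Fix such an $e$ and a derived atom $p$. For $\eta\in[0,1]$, let $e[\eta]$ be obtained from $e$ by replacing the weight $w$ of each rule with head $p$ by $\max\{0,w-\eta\}$. Then $\mathcal T_{e[\eta]}$ agrees with $\mathcal T_e$ on all atoms other than $p$, and

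$$\mathcal T_{e[\eta]}(x)(p)=\max\{0,\ \mathcal T_e(x)(p)-\eta\}.$$

We claim that

$$\mu_e(p)=\mathcal T_e(\mu_{e[1]})(p).\tag{9}$$

*Reduction to one atom.* We eliminate the other atoms in the manner of Bekić (1984). For $z\in[0,1]$, let $H_z$ be $\mathcal T_e$ with its $p$-coordinate replaced by the constant $z$. Let $\nu(z)$ be the least fixpoint of $H_z$, and put $\varphi(z)=\mathcal T_e(\nu(z))(p)$. The function $\varphi$ is monotone and maps $\mathbb Q_k$ into $\mathbb Q_k$. Also, $\nu(0)=\mu_{e[1]}$.

Write $z(\eta)=\mu_{e[\eta]}(p)$. If $\varphi(z)-z\le\eta$, then $\mathcal T_{e[\eta]}(\nu(z))\le\nu(z)$. In that case $\mu_{e[\eta]}\le\nu(z)$, and in particular $z(\eta)\le z$. Conversely, $\mu_{e[\eta]}$ is a fixpoint of $H_{z(\eta)}$, so $\nu(z(\eta))\le\mu_{e[\eta]}$. This yields

$$\varphi(z(\eta))-\eta\ \le\ \mathcal T_e(\mu_{e[\eta]})(p)-\eta\ \le\ z(\eta).$$

Combining the two directions, we obtain

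$$z(\eta)=\min\{z\in[0,1]\mid\varphi(z)-z\le\eta\}\qquad\text{and}\qquad\nu(z(\eta))=\mu_{e[\eta]}.\tag{10}$$

In particular, $z^*=z(0)=\mu_e(p)$ belongs to $\mathbb Q_k$ and satisfies $\varphi(z^*)=z^*$.

*Proof of (9).* By (ii), $z(\eta)$ is continuous in $\eta$, and $z(1)=0$. Let $z\in\mathbb Q_k$ with $0<z\le z^*$, and let $z'=z-1/k$. By the intermediate value theorem, $z=z(\eta)$ for some $\eta$. By (10),

$$\varphi(z')-z'>\eta\ge\varphi(z)-z,$$

so $0\le\varphi(z)-\varphi(z')<1/k$. Both values are in $\mathbb Q_k$, and hence they are equal. It follows that $\varphi(0)=\varphi(z^*)=z^*$, which is (9).

*Induction.* Call a derived atom *active* for $e$ if one of its rules has positive weight. We show that $N(e)\le a$, where $a$ is the number of active atoms, by induction on $a$. Inactive atoms have degree 0 in $\mu_e$, which settles the case $a=0$.

Let $a>0$ and let $p$ be active. The input $e[1]$ associated with $p$ lies in $\mathbb Q_k^m$ and has $a-1$ active atoms. Moreover, $\mathcal T_{e[1]}\le\mathcal T_e$ pointwise. By the induction hypothesis,

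$$\mu_{e[1]}=\mathcal T_{e[1]}^{\,a-1}(\mathbf 0)\le\mathcal T_e^{\,a-1}(\mathbf 0).$$

Then (9) gives $\mu_e(p)\le\mathcal T_e^{\,a}(\mathbf 0)(p)$. This holds for every active $p$, so $N(e)\le a\le n$.

*Complexity.* Failure of (iii) means that $\mathcal T_e^{\,n}(\mathbf 0)\ne\mathcal T_e^{\,n+1}(\mathbf 0)$ for some input $e$. With one variable for each connective in each round, this is an existential LRA sentence of polynomial size. The truth of such sentences is in NP (Sontag 1985).

For hardness, let $\beta$ be a formula of Łukasiewicz logic over input atoms, written with $\oplus$, $\otimes$ and ${\sim}$. Consider the weighted program

$$p\leftarrow w\otimes\bigl(p\oplus(u\barwedge{\sim}\beta)\bigr),$$

where $u$ and $w$ are fresh input atoms. If $\beta$ is a tautology, the least fixpoint is always $\mathbf 0$, so the operator is bounded. Otherwise, choose rational degrees that make ${\sim}\beta$ positive, and set $w=1$ and $u=1/k$. For all large $k$ the iteration takes $k$ rounds, so the operator is not bounded. The claim follows because recognizing Łukasiewicz tautologies is coNP-complete (Mundici 1987). □
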